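# Rigidity of location-scale-shape models under the Wasserstein distance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Location-scale-shape models are flat under the Wasserstein metric, so their local Riemannian geometry says nothing about the density that generates them. We ask whether the Wasserstein distance does. We show that any open piece of a model, viewed as an abstract metric space, determines the generating density up to an affine map. There is exactly one family of exceptions: gamma and Meixner densities with the same index generate isometric models. We also find all isometries of every model. Up to isometry, only the generalized Pareto model has a continuous group of isometries that change the shape parameter.

**Keywords:** Wasserstein geometry, location-scale-shape model, isometric rigidity, generalized Pareto distribution, Meixner distribution

## 1 Introduction

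A statistical model inherits two geometric structures from optimal transport. One is the $L^2$-Wasserstein distance between its members [16]. The other is the Wasserstein metric, the Riemannian metric given by the information matrix of Li and Zhao [11]. For a one-dimensional location-scale model, neither structure depends on the generating density, since the model is always a Euclidean half-plane [1].

Fukushi, Nakanishi-Ohno and Matsuda [6] added a shape parameter and obtained a class that contains the generalized extreme value (GEV) and generalized Pareto (GPD) models. They proved that these models are flat but not totally geodesic. By flatness, any two of them are locally the same Riemannian manifold. The Wasserstein distance, however, also sees how a model bends inside the space of distributions. This raises a question: *does the Wasserstein distance on a location-scale-shape model determine its generating density?*

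Isometries have been studied extensively for whole Wasserstein spaces. Kloeckner [9] found the isometry group of $\mathcal P_2(\mathbb R)$, including an exotic flow that changes the shapes of distributions; see [7, 10] for later work. Those results do not cover maps defined only on a model, and we will see that such maps need not extend. In Fisher geometry, Tojo and Yoshino [15] showed that an open exponential family is determined, up to equivalence, by its Hessian structure. There the affine structure of the parameter is part of the data. Here only distances are given, and an isometry may be nonlinear in the shape parameter or move its origin. To our knowledge, the question above has not been considered before.

In this paper, we answer it for every density whose moment generating function is finite near zero.

- Every distance-preserving map from an open piece of one model into another extends to an isometry between the full models (Theorem 1).
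- Such a map exists exactly when the two densities are affinely equivalent, or are both of gamma or Meixner type with the same index (Theorem 2).
- The group of symmetries of the shape parameter has order at most two, unless the model is isometric to the GPD model. We list all cases in which it is nontrivial (Theorem 3).
- A nontrivial isometry extends to $\mathcal P_2(\mathbb R)$ exactly when the generating density is a truncated exponential (Theorem 4).

The main tool is a complex shape parameter. As its imaginary part grows, the Wasserstein information for the shape converges to the Fisher information of the exponential family generated by the density.

Section 2 collects background material. Section 3 gives examples of isometries and proves the extension theorem. Section 4 contains the classification, and Section 5 discusses its scope. A functional equation needed in Section 4 is solved in the Appendix.

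## 2 Preliminaries

### 2.1 Wasserstein distance and its isometries

Let $\mathcal P_2(\mathbb R)$ be the set of distributions on $\mathbb R$ with finite variance. The distance $W_2$ between two of them is the $L^2(0,1)$ distance between their quantile functions [16]. Unless we say otherwise, *isometry* means a bijection that preserves $W_2$.

We use a standard consequence of polarization. A distance-preserving map from a subset of a real Hilbert space into another real Hilbert space extends to an affine distance-preserving map on the closed affine hull.

For $r>0$ and $0<y<1$, put
$$L_r(y)=1+(r-1)y,\qquad N_r(y)=\frac{ry}{L_r(y)}.$$
Kloeckner [9, Theorem 1.1 and Lemma 5.2] proved the following two facts, which we need only for Theorem 4.

- There is an isometry $\Phi_r$ of $\mathcal P_2(\mathbb R)$ that fixes every Dirac mass and acts on two-point distributions as follows. It preserves the mean and variance, and changes the mass of the lower atom from $y$ to $N_r(y)$.
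- Every isometry of $\mathcal P_2(\mathbb R)$ is some $\Phi_r$, possibly followed by the reflection of each distribution about its mean, and then by the push-forward under an isometry of $\mathbb R$.

### 2.2 Location-scale-shape model

Throughout, $f$ and $g$ are probability densities on $\mathbb R$ whose moment generating functions $M_f$ and $M_g$ are finite near $0$. No smoothness is assumed. We write $\kappa_f=\log M_f$ for real arguments, and
$$\Xi_f=\operatorname{int}\{\xi\in\mathbb R\mid M_f(2\xi)<\infty\},\qquad \Sigma_f=\Xi_f+i\mathbb R .$$
Thus $\Sigma_f$ is a vertical strip, a half-plane or the whole plane.

Let $T_s(z)=(e^{sz}-1)/s$, with $T_0(z)=z$, and let $Z\sim f$. By [6, Lemma 1], the location-scale-shape model $\mathcal S_f$ consists of the distributions of
$$\mu+\sigma T_\xi(Z),\qquad (\mu,\sigma,\xi)\in\mathbb R\times\mathbb R_{>0}\times\Xi_f .$$
We take the largest open range of $\xi$. Smaller ranges are covered by our statements about open subsets, where openness refers to the parameters.

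For $s\in\Sigma_f$, put $v_f(s)=T_s-\int T_sf\,dz$. This is a holomorphic function of $s$ with values in complex $L^2(f)$, and
$$K_f(s,t):=\int v_f(s)v_f(t)f\,dz=\frac{M_f(s+t)-M_f(s)M_f(t)}{st}.\tag{1}$$
For real shapes, define
$$\gamma_f(\xi)=\frac{v_f(\xi)}{\|v_f(\xi)\|},\qquad \rho_f(\xi_1,\xi_2)=\langle\gamma_f(\xi_1),\gamma_f(\xi_2)\rangle .$$

As in [6], we use the mean $\alpha$, the standard deviation $\beta$ and the shape $\xi$ as coordinates. Each $T_\xi$ is increasing, so $(\alpha,\beta,\xi)\mapsto\alpha+\beta\gamma_f(\xi)$ embeds $(\mathcal S_f,W_2)$ isometrically in real $L^2(f)$. Hence
$$W_2^2=(\alpha_1-\alpha_2)^2+\beta_1^2+\beta_2^2-2\beta_1\beta_2\,\rho_f(\xi_1,\xi_2).\tag{2}$$
The infinitesimal form of (2) is the Wasserstein metric of [6, Proposition 3]:
$$d\alpha^2+d\beta^2+\beta^2\psi_f(\xi)\,d\xi^2,\qquad \psi_f(\xi)=\|\gamma_f'(\xi)\|^2.\tag{3}$$

**Lemma 1.** *For distinct $s_1,\dots,s_n\in\Sigma_f$, the vectors $1,v_f(s_1),\dots,v_f(s_n)$ are linearly independent. Also, $\psi_f>0$. For every nonempty open interval $J\subset\Xi_f$, the vectors $1$ and $v_f(\xi)$, $\xi\in J$, span a dense subspace of $L^2(f)$.*

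*Proof.* A nonzero exponential polynomial has isolated zeros, so it is nonzero in $L^2(f)$. This gives the first claim. It also shows that $v_f(\xi)$ and $v_f'(\xi)$ are independent, which gives the second.

If $w$ is orthogonal to the vectors in the last claim, then the holomorphic function $s\mapsto\int e^{sz}wf\,dz$ vanishes on $J$, and hence on $\Sigma_f$. In particular, the Fourier transform of $wf$ vanishes, so $w=0$ in $L^2(f)$. ∎

## 3 Shape isometries

**Definition 1** (shape isometry). A *shape isometry* from $f$ to $g$ is a bijection $\phi:\Xi_f\to\Xi_g$ such that
$$\rho_g(\phi(\xi_1),\phi(\xi_2))=\rho_f(\xi_1,\xi_2)\qquad(\xi_1,\xi_2\in\Xi_f).$$
The group of shape isometries from $f$ to itself is denoted by $\Gamma_f$.

By (2), a shape isometry gives isometries $\mathcal S_f\to\mathcal S_g$ of the form
$$(\alpha,\beta,\xi)\mapsto(\pm\alpha+c,\ \beta,\ \phi(\xi)).\tag{4}$$

We call $f$ and $g$ *affinely equivalent* if $g$ is the density of $mZ+c$ for some $m\ne0$ and $c\in\mathbb R$. In that case $\xi\mapsto\xi/m$ is a shape isometry, which we call *trivial*. It corresponds to the identity map if $m>0$, and to reflection about the mean if $m<0$.

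The next two examples give nontrivial shape isometries. Section 4 shows that there are no others.

**Example 1** (gamma and Meixner distributions). For $k>0$ and $|b|<\pi/2$, consider the densities
$$\frac{z^{k-1}e^{-z}}{\Gamma(k)}1_{\{z>0\}}\qquad\text{and}\qquad \frac{(2\cos b)^k}{4\pi\Gamma(k)}\,e^{bz}\left|\Gamma\Big(\frac{k+iz}{2}\Big)\right|^2 .$$
Their moment generating functions are $(1-t)^{-k}$ and $(\cos b/\cos(t+b))^k$ [14]. Let $\mathcal G_k$ be the class of densities affinely equivalent to one of them, for any $b$. We call $k$ the *index*.

In the two cases, put respectively
$$u(s)=\frac{s}{1-s},\qquad u(s)=\frac{\sin s}{\cos(s+b)}=\frac{\tan(s+\frac b2)-\tan\frac b2}{1-\tan\frac b2\,\tan(s+\frac b2)} .$$
Then $u$ maps $\Sigma_f$ conformally onto the unit disc and $\Xi_f$ onto $(-1,1)$. Direct substitution gives
$$M_f(s+t)=M_f(s)M_f(t)\,(1-u(s)u(t))^{-k}.$$
This classical identity underlies Meixner's orthogonal polynomials [12]. Writing $u_j=u(\xi_j)$, we obtain from (1)
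$$\rho_f(\xi_1,\xi_2)=\frac{H_k(u_1u_2)}{\sqrt{H_k(u_1^2)H_k(u_2^2)}},\qquad H_k(y)=\frac{(1-y)^{-k}-1}{y}.\tag{5}$$
Therefore all densities in $\mathcal G_k$ generate isometric models, and $u\mapsto-u$ belongs to $\Gamma_f$.

For $k=1$ and $u=\tanh\vartheta$, formula (5) becomes $\rho_f=1/\cosh(\vartheta_1-\vartheta_2)$. Hence all the maps $\vartheta\mapsto\pm\vartheta+c$ belong to $\Gamma_f$. The exponential density generates the GPD model, for which $\vartheta=-\frac12\log(1-2\xi)$ and
$$\rho_f(\xi_1,\xi_2)=\frac{\sqrt{(1-2\xi_1)(1-2\xi_2)}}{1-\xi_1-\xi_2}.$$

**Example 2** (truncated exponential and tilted Champernowne distributions). Let $\mathcal R$ be the class of densities affinely equivalent to one of
$$f(z)\propto e^{-dz}1_{[-1,1]}(z)\quad(d\neq0),\qquad f(z)\propto\frac{e^{-dz}}{\cosh z+\nu}\quad(0<|d|<1,\ \nu>-1).$$
We call the members of the first kind *truncated exponential*. Those of the second kind are exponential tilts of Champernowne's densities [4]. No member of $\mathcal R$ is symmetric about a point. Nevertheless, $\xi\mapsto d-\xi$ belongs to $\Gamma_f$ for both displayed densities, as we now verify.

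Put $S_p(x)=\sin(\sqrt p\,x)/\sqrt p$ for $p\in\mathbb R$, with $S_0(x)=x$. Then $M_f(t)=G(d-t)/G(d)$, where $G=S_q/S_p$. In the first case, $(p,q)=(0,-1)$. In the second, $p=\pi^2$ and $\nu=\cos\sqrt q$ with $q<\pi^2$, by the classical integral
$$\int_{\mathbb R}\frac{e^{xz}\,dz}{\cosh z+\cos\sqrt q}=\frac{2S_q(x)}{S_q(1)S_{\pi^2}(x)}\qquad(|x|<1).$$
In both cases $\Xi_f$ is symmetric about $d/2$.

Let $A(s)=S_p(s)/S_p(d-s)$ and $B(s)=S_q(s)/S_q(d-s)$. The identity
$$S_p(d-s)S_p(d-t)-S_p(s)S_p(t)=S_p(d)S_p(d-s-t)$$
and its analogue for $q$ give
$$st\,K_f(s,t)=M_f(s)M_f(t)\,\frac{A(s)A(t)-B(s)B(t)}{1-A(s)A(t)} .$$
Replacing $s$ by $d-s$ inverts both $A(s)$ and $B(s)$. Consequently,
$$K_f(d-s,d-t)=a(s)a(t)K_f(s,t),\qquad a(s)=\frac{s\,M_f(d-s)}{(d-s)B(s)M_f(s)} .$$
Since $a>0$ on $\Xi_f$, the claim follows. For the truncated exponential, this symmetry corresponds to the familiar reflection of a zero of a Paley–Wiener function [5].

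We now show that every local isometry comes from a shape isometry, and that shape isometries are conformal maps.

**Theorem 1.** *Let $O\subset\mathcal S_f$ be nonempty and open, and let $\Psi:O\to\mathcal S_g$ preserve $W_2$. Then $\Psi$ is the restriction of a map (4) for some shape isometry $\phi$.*

*Moreover, every shape isometry $\phi$ from $f$ to $g$ extends to a biholomorphic map $\Sigma_f\to\Sigma_g$. There are a unitary map $U:L^2(f)\to L^2(g)$ and a zero-free holomorphic function $a$ on $\Sigma_f$, positive on $\Xi_f$, such that*
$$Uv_f(s)=a(s)\,v_g(\phi(s))\qquad(s\in\Sigma_f).\tag{6}$$

*Proof.* **Step 1: the mean and the standard deviation.** Regard the models as subsets of real $L^2(f)$ and $L^2(g)$. Choose a box $I\times I'\times J\subset O$ of open intervals in the coordinates $(\alpha,\beta,\xi)$. By Lemma 1, the closed affine hull of $O$ is $L^2(f)$. Hence $\Psi$ extends to a map $w\mapsto Uw+w_0$, where $U$ is linear and norm-preserving.

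For fixed $\xi\in J$, the image of the rectangle $I\times I'\times\{\xi\}$ is a convex subset of $\mathcal S_g$. By Lemma 1, the midpoint of two members of $\mathcal S_g$ with different shapes is not in $\mathcal S_g$; this is also [6, Proposition 4]. So all points of the image have the same shape, say $\phi(\xi)$.

The extension of $\Psi$ therefore maps the plane $\operatorname{span}\{1,\gamma_f(\xi)\}$ onto $\operatorname{span}\{1,\gamma_g(\phi(\xi))\}$. It is injective, so $\phi$ is injective. Two distinct planes of this form meet in the line of constants. Hence $w_0$ is constant and $U1=\pm1$. Orthogonality and the condition $\beta>0$ now give
$$U\gamma_f(\xi)=\gamma_g(\phi(\xi))\qquad(\xi\in J).\tag{7}$$

**Step 2: $\phi$ is analytic on $J$.** Choose disjoint compact intervals $E_1<E_2<E_3<E_4$ of positive $g$-measure, and let $\ell_j(w)$ be the $g$-weighted average of $w$ over $E_j$. Since $T_\eta'(z)=e^{\eta z}$, the function $\eta\mapsto(\ell_2-\ell_1)(v_g(\eta))$ is the Laplace transform of a nonzero positive measure on the convex hull of $E_1\cup E_2$. Its logarithmic derivative lies in that hull. The same holds for $E_3$ and $E_4$. Thus
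$$R(\eta)=\frac{(\ell_4-\ell_3)(v_g(\eta))}{(\ell_2-\ell_1)(v_g(\eta))}$$
is analytic with $R'>0$. By (7), $R(\phi(\xi))$ is the same ratio evaluated at $Uv_f(\xi)$, so $\phi$ is analytic. In particular, $\phi(J)$ is an open interval, and $U$ is onto by Lemma 1.

**Step 3: continuation to $\Sigma_f$.** Complexify $U$ and put $w(s)=Uv_f(s)$. Shrink $J$ so that $\phi$ does not vanish on it. For $s\in J$,
$$w(s)=c_1(s)e^{\phi(s)z}+c_0(s),$$
with $c_0,c_1$ analytic and $c_1\ne0$. Put $p=\phi'$ and $q=c_1'/c_1$. Differentiation in $s$ gives
$$w'=q\,w+p\,zw-pc_0\,z+(c_0'-qc_0).$$
After restriction to $E_1$, the vectors $w',w,zw,z,1$ are holomorphic in $s\in\Sigma_f$, and the last four are linearly independent for $s\in J$. Applying four suitable linear functionals and Cramer's rule, we see that $q$, $p$ and $pc_0$ extend meromorphically to $\Sigma_f$. So does $c_0$, because $p\not\equiv0$.

Thus $y=w-c_0$ is a nonzero meromorphic $L^2(g)$-valued function. On every bounded interval of $z$, it satisfies
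$$y'=(q+pz)y .$$
Suppose that $p$ has a pole at $s_0$. Let $n\ge1$ be the larger of the pole orders of $p$ and $q$ there, and let $p_n,q_n$ be their coefficients of $(s-s_0)^{-n}$. Write $y=(s-s_0)^ly_0+\cdots$ with $y_0\ne0$. Comparing leading terms gives
$$(q_n+p_nz)y_0=0\quad\text{if }n\ge2,\qquad (q_1-l+p_1z)y_0=0\quad\text{if }n=1 .$$
In either case the factor multiplying $y_0$ is a nonzero polynomial. Since $g$ is a density, $y_0=0$ in $L^2(g)$, a contradiction.

Hence $p$ is holomorphic, and $\phi$ extends holomorphically to the convex domain $\Sigma_f$. By the identity theorem on bounded intervals of $z$, the function $e^{-\phi(s)z}y(s)$ remains constant in $z$. So $y(s)=c_1(s)e^{\phi(s)z}$ with $c_1$ meromorphic and not identically zero. It follows that $e^{\phi(s)z}\in L^2(g)$ for $s$ outside a discrete set. Therefore $\phi(\Sigma_f)\subset\overline{\Sigma_g}$, and the open mapping theorem gives $\phi(\Sigma_f)\subset\Sigma_g$.

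The same argument for $U^{-1}$ extends $\phi^{-1}$ to a holomorphic map $\Sigma_g\to\Sigma_f$. The two extensions are mutually inverse by the identity theorem. They commute with complex conjugation, so $\phi(\Xi_f)=\Xi_g$.

Finally, $w(s)$ and $v_g(\phi(s))$ are holomorphic, never zero, and proportional on $J$. They are therefore proportional on $\Sigma_f$, which gives (6). The factor $a$ is real on $\Xi_f$ and positive on $J$, hence positive on $\Xi_f$. So (7) holds on all of $\Xi_f$, and $\Psi$ has the form (4). For a given shape isometry, apply the argument to (4), starting with $J=\Xi_f$. ∎

We extend the function $\psi_f$ in (3) to complex shapes by
$$\psi_f(s)=\partial_s\partial_{\bar s}\log\|v_f(s)\|^2=\frac{\|v_f'(s)\|^2}{\|v_f(s)\|^2}-\frac{|\langle v_f'(s),v_f(s)\rangle|^2}{\|v_f(s)\|^4}.$$
This is the Fubini–Study metric of the holomorphic curve $v_f$, the invariant used in Calabi's rigidity theory [3]. Since $\log|a|$ is harmonic, (6) gives
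$$\psi_f(s)=|\phi'(s)|^2\,\psi_g(\phi(s)).\tag{8}$$

The next lemma compares $\psi_f$ with $\kappa_f''$, the Fisher information of the exponential family generated by $f$.

**Lemma 2.** *The ratio $\psi_f(s)/\kappa_f''(2\operatorname{Re}s)$ tends to $1$ in each of the following limits:*

1. *$s=\xi+i\tau$, with $\xi\in\Xi_f$ fixed and $\tau\to\infty$;*
2. *$s\to s_*$ within $\Sigma_f$, where $s_*$ is a finite boundary point with $M_f(2\operatorname{Re}s_*)=\infty$.*

*Proof.* Drop the subscript $f$, and put $x=2\operatorname{Re}s$ and
$$\varepsilon=\frac{|M(s)|^2}{M(x)},\qquad \delta=\frac{|M'(s)-\kappa'(x)M(s)|^2}{M(x)\kappa''(x)} .$$
We have $|s|^2\|v(s)\|^2=M(x)(1-\varepsilon)$. Differentiation gives $|\partial_s\varepsilon|^2=\varepsilon\delta\kappa''(x)$ and $\partial_s\partial_{\bar s}\varepsilon=(\delta-\varepsilon)\kappa''(x)$. Hence, for $s\ne0$,
$$\frac{\psi(s)}{\kappa''(x)}=\frac{1-\varepsilon-\delta}{(1-\varepsilon)^2}.\tag{9}$$
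It suffices to show that $\varepsilon,\delta\to0$. In case 1, this follows from the Riemann–Lebesgue lemma.

In case 2, $M(s)$ and $M'(s)$ stay bounded, because $M$ is holomorphic on $2\Sigma_f$, which contains $s_*$. Fatou's lemma gives $M(x)\to\infty$, so $\varepsilon\to0$. Convexity of $\kappa$ gives $|\kappa'(x)|\to\infty$. By Fatou's lemma again,
$$\frac{M(x)\kappa''(x)}{\kappa'(x)^2}=\int\Big(1-\frac{z}{\kappa'(x)}\Big)^2e^{xz}f(z)\,dz\to\infty .$$
Therefore $\delta\to0$. ∎

## 4 Intrinsic and extrinsic classification of location-scale-shape models

We first observe that the Riemannian structure cannot distinguish the usual models, even globally.

**Proposition 1.** *Suppose that $\{t\in\mathbb R\mid M_f(t)<\infty\}$ is open. As a Riemannian manifold, $\mathcal S_f$ is then $\mathbb R\times\mathbb R_{>0}\times\mathbb R$ with the metric $d\alpha^2+d\beta^2+\beta^2d\vartheta^2$. This is the universal cover of the complement of a line in $\mathbb R^3$.*

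*Proof.* By (3), it suffices to show that $\gamma_f$ has infinite length toward each end of $\Xi_f$. As $\xi$ tends to an end, the unit vectors $e^{\xi z}/\sqrt{M_f(2\xi)}$ tend to zero $f$-almost everywhere. At a finite end, this holds because $M_f(2\xi)\to\infty$. At an infinite end, it holds for every $z$ strictly between the infimum and supremum of the support.

These vectors therefore tend weakly to zero. In particular, their means tend to zero, and so $\gamma_f(\xi)$ also tends weakly to zero. If the length were finite, $\gamma_f(\xi)$ would converge in norm to a unit vector. ∎

For the Wasserstein distance, we treat non-affine and affine shape isometries separately.

**Proposition 2.** *If a shape isometry $\phi$ from $f$ to $g$ is not affine, then $f,g\in\mathcal G_k$ for some $k>0$.*

*Proof.* If one of $\Sigma_f,\Sigma_g$ were the plane, both would be, and $\phi$ would be affine. So each is a half-plane or a strip.

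We first claim that, as $\tau\to\infty$, $\phi(\xi+i\tau)$ tends to a finite boundary point $s_*$ of $\Sigma_g$ that does not depend on $\xi$. After real affine changes of variable, each domain is $\{\operatorname{Re}s<1/2\}$ or $\{|\operatorname{Re}s|<\pi/4\}$. These are mapped onto the unit disc by $s/(1-s)$ and $\tan s$. The points at infinity correspond to $-1$ for the half-plane and to $\pm i$ for the strip.

Since $\phi$ commutes with conjugation, in these coordinates it has the form
$$u\mapsto\pm\frac{u-r}{1-ru},\qquad -1<r<1.\tag{10}$$
This map preserves $\{1,-1\}$. So it can send a point at infinity to a point at infinity in only two ways. It may fix $-1$, with both domains half-planes. Or it may preserve $\{i,-i\}$, with both domains strips, which forces $r=0$. In both cases $\phi$ is affine. This proves the claim.

Next, $M_g(2\operatorname{Re}s_*)=\infty$. Otherwise, by dominated convergence, $v_g(\phi(\xi+i\tau))$ would converge in norm to a nonzero vector. But the unit vectors $v_f(\xi+i\tau)/\|v_f(\xi+i\tau)\|$ tend weakly to zero by the Riemann–Lebesgue lemma. These two facts contradict (6).

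Let $h_f|ds|^2$ be the Poincaré metric of $\Sigma_f$, normalized as $|du|^2/(1-|u|^2)^2$ on the disc. It depends only on $\xi=\operatorname{Re}s$:
$$h_f(\xi)=\frac1{(\omega-2\xi)^2}\qquad\text{or}\qquad h_f(\xi)=\frac{m^2}{\cos^2(2m\xi+b)},\tag{11}$$
according as $\Xi_f$ is a half-line with endpoint $\omega/2$ or the interval $\{|2m\xi+b|<\pi/2\}$. Put $\lambda_f(\xi)=\kappa_f''(2\xi)/h_f(\xi)$, and define $h_g$ and $\lambda_g$ in the same way.

Conformal invariance and (8) give $\psi_f/h_f=(\psi_g/h_g)\circ\phi$. Applying case 1 of Lemma 2 to $f$ and case 2 to $g$, we obtain
$$\lambda_f(\xi)=\lim_{\tau\to\infty}\lambda_g\big(\operatorname{Re}\phi(\xi+i\tau)\big).$$
The argument of $\lambda_g$ is continuous in $\tau$ and tends to the endpoint $\operatorname{Re}s_*$ of $\Xi_g$. By the intermediate value theorem, the one-sided limit of $\lambda_g$ at this endpoint exists and equals $\lambda_f(\xi)$. Since $s_*$ does not depend on $\xi$, the function $\lambda_f$ is a constant $k>0$.

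The same argument for $\phi^{-1}$ shows that $\lambda_g$ is constant, and the displayed limit shows that this constant is $k$. Integrating $\kappa_f''(x)=kh_f(x/2)$ twice, using (11), gives $f\in\mathcal G_k$. Likewise $g\in\mathcal G_k$. ∎

**Proposition 3.** *Suppose that $\xi\mapsto\xi-d$ is a shape isometry from $f$ to $g$. If $d=0$, then $g$ is a translate of $f$. If $d\ne0$, then at least one of the following holds:*

1. *$f,g\in\mathcal G_k$ for some $k>0$;*
2. *$f\in\mathcal R$, and $g$ is a translate of $z\mapsto f(-z)$.*

*Proof.* Lemma 2 shows that $g$ is a translate of an exponential tilt of $f$. Equation (6) then becomes a functional equation for $M_f$, which is solved in the Appendix. ∎

We can now answer the question of the Introduction.

**Theorem 2.** *The following are equivalent.*

1. *Some nonempty open subset of $\mathcal S_f$ admits a $W_2$-preserving map into $\mathcal S_g$.*
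2. *The metric spaces $(\mathcal S_f,W_2)$ and $(\mathcal S_g,W_2)$ are isometric.*
3. *Either $f$ and $g$ are affinely equivalent, or $f,g\in\mathcal G_k$ for some $k>0$.*

*Remark 1.* The exceptional pairs can look very different. The logarithm of a half-Cauchy variable has a hyperbolic secant density, which belongs to $\mathcal G_1$. So the Box–Cox transforms of a half-Cauchy variable, with location and scale added, form a model isometric to the GPD model.

*Proof.* Theorem 1 shows that 1 and 2 are both equivalent to the existence of a shape isometry $\phi$ from $f$ to $g$. Under condition 3, one is given by the trivial shape isometries and Example 1.

Conversely, let $\phi$ be given. If it is not affine, apply Proposition 2. Otherwise write $\phi(\xi)=m(\xi-d)$, and let $\tilde g$ be the density of $mY$ with $Y\sim g$. Then $\xi\mapsto\xi-d$ is a shape isometry from $f$ to $\tilde g$, and Proposition 3 gives condition 3. ∎

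Next, we determine the symmetries of a single model.

**Theorem 3.** *The isometry group of $(\mathcal S_f,W_2)$ is $\operatorname{Isom}(\mathbb R)\times\Gamma_f$, acting by (4). The group $\Gamma_f$ is as follows.*

1. *If $f\in\mathcal G_1$, it consists of the maps $\vartheta\mapsto\pm\vartheta+c$ of Example 1.*
2. *If $f\in\mathcal G_k$ with $k\ne1$, it consists of the two maps $u\mapsto\pm u$.*
3. *Suppose that $f$ belongs to no $\mathcal G_k$. If $f$ is symmetric about a point, then $\Gamma_f=\{\xi\mapsto\pm\xi\}$. If $f\in\mathcal R$, then $\Gamma_f$ consists of the identity and the reflection of Example 2. In all other cases, $\Gamma_f$ contains only the identity.*

*Proof.* The first assertion follows from Theorem 1.

Let $f\in\mathcal G_k$. By Theorem 1, every element of $\Gamma_f$ has the form (10) in the coordinate $u$ of Example 1. For $k=1$, these are the maps $\vartheta\mapsto\pm\vartheta+c$, and all of them occur.

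For general $k$, the function $\Lambda=\psi_f/h_f$ is invariant under $\Gamma_f$. By Example 1, $\|v_f\|^2$ equals $H_k(|u|^2)$ times the squared modulus of a zero-free holomorphic function. So, with $y=|u|^2$,
$$\Lambda=(1-y)^2\,\frac{d}{dy}\Big(y\,\frac{d}{dy}\log H_k(y)\Big).$$
This equals $(k+1)/2$ at $y=0$ and tends to $k$ as $y\to1$. Suppose that $\Gamma_f$ contains a map (10) with $r\ne0$. Since it contains $u\mapsto-u$, we may take the plus sign. The iterates of this map send $0$ toward the boundary of the disc. Hence $(k+1)/2=k$, that is, $k=1$. This proves 2.

Now suppose that $f$ belongs to no $\mathcal G_k$. By Proposition 2, every $\phi\in\Gamma_f$ has the form $\phi(\xi)=m(\xi-d)$. Apply Proposition 3 to $f$ and the density of $mZ$. Comparing variances gives $m=\pm1$.

If $d=0$ and $m=-1$, then $f$ is symmetric. If $d\ne0$, then $f\in\mathcal R$, and $mZ$ is distributed as a translate of $-Z$. No member of $\mathcal R$ is symmetric, so $m=-1$.

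Thus every element other than the identity is decreasing, and $\Gamma_f$ has order at most two. It can have order two only if $f$ is symmetric or lies in $\mathcal R$. In those cases, Section 3 provides the stated reflections. ∎

The generalized logistic and generalized normal models [8] are generated by the logistic and normal densities. For these and the two extreme-value models, our results give the following.

**Corollary 1.** *The GEV, GPD, generalized logistic and generalized normal models are globally isometric as Riemannian manifolds. Under $W_2$, no nonempty open subset of one of them embeds isometrically into another. Their shape symmetries are as follows.*

| Model | Elements of $\Gamma_f$ |
|---|---|
| GEV | the identity |
| GPD | $1-2\xi\mapsto c\,(1-2\xi)^{\pm1}$, $c>0$ |
| generalized logistic | $\xi\mapsto\pm\xi$ |
| generalized normal | $\xi\mapsto\pm\xi$ |

*Proof.* The Gumbel, exponential, logistic and normal densities satisfy the hypothesis of Proposition 1 and are pairwise affinely inequivalent. Their moment generating functions are $\Gamma(1-t)$, $(1-t)^{-1}$, $\pi t/\sin\pi t$ and $e^{t^2/2}$, so only the exponential density belongs to some $\mathcal G_k$. For the Gumbel density, $\Xi_f$ is a half-line, so it is neither symmetric nor in $\mathcal R$. Apply Theorems 2 and 3. ∎

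Finally, we determine which isometries come from the ambient space. If $\phi$ is trivial, then (4) is composed of push-forwards and reflections about the mean, so it extends to $\mathcal P_2(\mathbb R)$.

**Theorem 4.** *Let $\Psi:\mathcal S_f\to\mathcal S_g$ be an isometry whose shape isometry $\phi$ is nontrivial. Then $\Psi$ extends to an isometry of $\mathcal P_2(\mathbb R)$ if and only if $f$ is a truncated exponential density.*

*Remark 2.* In particular, the continuous symmetry of the GPD model is not a restriction of Kloeckner's exotic flow. Formula (12) below is a differential form of the operator description of that flow in [7].

*Proof.* On quantile functions, $\Phi_r$ is the restriction of a linear norm-preserving map $V$ of $L^2(0,1)$ that fixes constants. Put $\chi_y=1_{(y,1)}-(1-y)$, so that $\|\chi_y\|^2=y(1-y)$. The action on two-point distributions gives
$$V\chi_y=r^{-1/2}L_r(y)\,\chi_{N_r(y)}.$$
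Every square-integrable quantile function satisfies $Q-\int Q=\int\chi_y\,dQ(y)$, where the right side is the $L^2$ limit of integrals over compact subintervals. Therefore, as Stieltjes measures,
$$d\big((VQ)\circ N_r\big)=r^{-1/2}L_r\,dQ.\tag{12}$$

Suppose that $\Psi$ extends. By Section 2.1, after possibly reflecting $g$, we may assume that the extension is some $\Phi_r$. Let $X$ be the quantile function of $f$, and let $Y$ be the quantile function of $g$ composed with $N_r$. The distribution function $F$ of $f$ satisfies $F(X(y))=y$ and is differentiable at $X(y)$ for almost every $y$. Hence $X'>0$ almost everywhere.

Apply (12) to $Q=T_\xi\circ X$ and take derivatives. For some $C(\xi)>0$,
$$e^{\phi(\xi)Y}Y'=C(\xi)\,L_r\,e^{\xi X}X'\qquad\text{almost everywhere}.$$
Dividing these identities for two values of $\xi$ shows that $Y=mX+c$ with $m>0$. It follows that $L_r$ is proportional to $e^{(m\phi(\xi)-\xi)X}$.

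If $r=1$, then $\phi(\xi)=\xi/m$ and $g$ is the density of $mZ+c$, so $\phi$ is trivial. Hence $r\ne1$, and $L_r\propto e^{-dX}$ for some $d\ne0$. Thus $e^{-dZ}$ is uniform on a compact subinterval of $(0,\infty)$, which means that $f$ is truncated exponential.

Conversely, after a trivial change, let $f\propto e^{-dz}1_{[-1,1]}$. For $r=e^{-2d}$, we have $L_r\propto e^{-dX}$. By (12), $\Phi_r$ maps $\mathcal S_f$ onto $\mathcal S_{\tilde g}$ with shape isometry $\xi\mapsto\xi-d$, where $\tilde g$ has quantile function $X\circ N_r^{-1}$. By Proposition 3, $\tilde g$ is a translate of $z\mapsto f(-z)$.

So $\Phi_r$ followed by reflection about the mean realizes the symmetry $\xi\mapsto d-\xi$ of $\mathcal S_f$. By Theorems 2 and 3, every nontrivial shape isometry from $f$ is this symmetry followed by a trivial one. Hence $\Psi$ extends. ∎

## 5 Discussion

The two Wasserstein structures of a location-scale-shape model retain very different amounts of information. The Riemannian manifold is the same for all the standard examples. The distance determines the generating density up to an affine map from any open piece, except within the classes $\mathcal G_k$. It also characterizes the GPD model: up to isometry, this is the only model whose isometries act transitively on shapes. In particular, the boundary $\xi=0$ between bounded and heavy-tailed generalized Pareto distributions cannot be detected from distances within the model.

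The assumption that the generating distribution has a density cannot be dropped. For the Poisson distribution with mean $\lambda$, we have $M(s+t)=M(s)M(t)e^{u(s)u(t)}$ with $u(s)=\sqrt\lambda\,(e^s-1)$. The standard normal distribution satisfies the same identity with $u(s)=s$. So the Poisson model is isometric to the proper open subset $\{\xi>-\sqrt\lambda\}$ of the generalized normal model, and Theorems 1 and 2 both fail for it. We have not classified generating distributions with atoms.

Our proofs use analytic continuation and give no stability estimate. It would be useful to know how close two generating densities must be when their models are only approximately isometric.

## Appendix A. Proof of Proposition 3

Write $M=M_f$, $\kappa=\kappa_f$ and $\Xi=\Xi_f$. Since $0\in\Xi_g=\Xi-d$, we have $d\in\Xi$.

By (8) and case 1 of Lemma 2, $\kappa''(x)=\kappa_g''(x-2d)$ on $2\Xi$. After translating $g$, which does not change $\rho_g$, we obtain
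$$M_g(x)=\frac{M(x+2d)}{M(2d)},\qquad\text{that is,}\qquad g\propto e^{2dz}f .$$
This settles the case $d=0$. From now on, let $d\ne0$.

**Step 1: a functional equation.** Equation (6) gives $K_f(s,t)=a(s)a(t)K_g(s-d,t-d)$ for $s,t\in\Xi$. Put
$$A(s)=\frac{s\,a(s)}{(s-d)\sqrt{M(2d)}},\qquad B(s)=\frac{A(s)\,M(s+d)}{M(s)\sqrt{M(2d)}} .$$
By (1), the equation becomes
$$M(s+t)\big(1-A(s)A(t)\big)=M(s)M(t)\big(1-B(s)B(t)\big).\tag{13}$$
Related equations of addition type were studied by Braden and Buchstaber [2]. We solve (13) directly.

Both $A$ and $B$ have a simple zero at $0$, a simple pole at $d$, and no other zeros or poles in $\Xi$. Their ratio is positive. Taking the mixed logarithmic derivative of (13) gives the meromorphic identity
$$\kappa''(s+t)=\frac{A'(s)A'(t)}{(1-A(s)A(t))^2}-\frac{B'(s)B'(t)}{(1-B(s)B(t))^2}.\tag{14}$$

Since $1/A$ has a simple zero at $d$, there is a real-analytic function $\iota$ near $0$ with
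$$\iota(0)=d,\qquad\iota'(0)\ne0,\qquad A(\iota(s))=1/A(s).$$
Setting $t=\iota(s)$ in (13) gives $B(\iota(s))=1/B(s)$. The right side of (14) is unchanged when $A$ and $B$ are replaced by their reciprocals. Hence, for $s,t$ near $0$,
$$\kappa''(\iota(s)+\iota(t))\,\iota'(s)\iota'(t)=\kappa''(s+t).\tag{15}$$
Let $C=(\log\kappa'')''/\kappa''$. Taking the mixed logarithmic derivative of (15) and dividing by (15), we get
$$C(\iota(s)+\iota(t))=C(s+t).\tag{16}$$

**Step 2: the case of constant $C$.** The variance function $\mathcal V$ of the exponential family generated by $f$ is defined by $\mathcal V(\kappa')=\kappa''$. Differentiating twice gives $\mathcal V''(\kappa')=C$. This is the known link between Hessian curvature and variance functions; see [13, 15]. So if $C$ is constant, $\mathcal V$ is a polynomial of degree at most two.

By Morris's theorem [14], a natural exponential family with such a variance function is, up to an affine map, normal, Poisson, binomial, negative binomial, gamma or Meixner. Since $f$ is a density, it is normal or belongs to some $\mathcal G_k$. In the latter case, its tilt $g$ belongs to the same $\mathcal G_k$, which is alternative 1.

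If $f$ were normal, then $g$ would be a translate of $f$, and (8) would make $\psi_f$ periodic on $\mathbb R$. For the standard normal density, however, (9) gives
$$\psi_f(\xi)=\frac{1-(1+\xi^2)e^{-\xi^2}}{(1-e^{-\xi^2})^2},$$
which tends to $1/2$ at $0$ and to $1$ at infinity. By rescaling, $\psi_f$ is not periodic for any normal density.

**Step 3: if $C$ is not constant, then $\iota(s)=d-s$.** Differentiating (16) in $s$ and in $t$ shows that $\iota'(s)=\iota'(t)$ whenever $C'(s+t)\ne0$. Since $C$ is analytic, this holds on a dense set. So $\iota(s)=d+ms$ for some $m\ne0$. The identity $A(d+ms)=1/A(s)$ then holds on the whole interval where both $s$ and $d+ms$ lie in $\Xi$.

The function $A$ changes sign exactly at $0$ and $d$, so $m<0$. If $-1\le m<0$, taking $s=d$ shows that $(1+m)d$ is a zero of $A$. If $m\le-1$, taking $s=-d/m$ shows that $-d/m$ is a pole of $A$. In both cases $m=-1$.

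By (15) and analyticity, $x\mapsto\kappa''(d+x)$ is even near $0$. Put
$$G(x)=e^{-\kappa'(d)x}\,\frac{M(d+x)}{M(d)} .$$
This is the moment generating function of the density $f_0\propto e^{dz}f$ after centering. Since $(\log G)''$ is even and $G'(0)=0$, the function $G$ is even. So $f_0$ is symmetric about its mean. As $f\propto e^{-dz}f_0$ and $g\propto e^{dz}f_0$, the density $g$ is a translate of $z\mapsto f(-z)$.

**Step 4: identification of $f_0$.** Changing the signs of both $A$ and $B$ if necessary, assume that $A'(0)>0$ and $B'(0)>0$. For $s,t$ near $0$, put
$$D_A(s,t)=\frac{A(s)-A(t)}{\sqrt{A'(s)A'(t)}},\qquad D_B(s,t)=\frac{B(s)-B(t)}{\sqrt{B'(s)B'(t)}} .$$

Replace $t$ by $d-t$ in (13), and use $A(d-t)=1/A(t)$ and $B(d-t)=1/B(t)$. The result has the form
$$G(s-t)\big(A(s)-A(t)\big)=P_1(s)P_2(t)\big(B(s)-B(t)\big),$$
with $P_1,P_2$ positive and analytic. Since $G$ is even, $P_1(s)P_2(t)$ is symmetric in $s$ and $t$. It is therefore the geometric mean of $P_1(s)P_2(s)$ and $P_1(t)P_2(t)$. Letting $t\to s$ gives $P_1P_2=A'/B'$. Hence
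$$D_B(s,t)=G(s-t)\,D_A(s,t).\tag{17}$$

The same substitution in (14), followed by (17), gives for $s\ne t$
$$(\log G)''(s-t)=\frac1{D_A^2}-\frac1{D_B^2}=\frac{1-G(s-t)^{-2}}{D_A^2}.$$
The left side is positive, and $D_A$ has the sign of $s-t$. So $D_A$ depends only on $s-t$, and by (17) so does $D_B$.

For fixed $t$, $D_A(\cdot,t)$ is a linear combination of $(A')^{-1/2}$ and $A(A')^{-1/2}$. Both functions solve $y''+p(s)y=0$, where
$$p=\frac{A'''}{2A'}-\frac34\Big(\frac{A''}{A'}\Big)^2$$
is half the Schwarzian derivative of $A$. Thus $p(s)=-\partial_s^2D_A/D_A$ depends only on $s-t$, and so it is a constant $p$. Since $D_A=0$ and $\partial_sD_A=1$ at $s=t$, we obtain $D_A=S_p(s-t)$, in the notation of Example 2. Likewise $D_B=S_q(s-t)$ for a constant $q$. By (17),
$$G(x)S_p(x)=S_q(x).\tag{18}$$
The variance of $f_0$ is $G''(0)=(p-q)/3$, so $q<p$.

By analytic continuation, (18) holds on the imaginary axis. Suppose that $p<0$. Then $S_p$ and $S_q$ are nonzero periodic functions on that axis, while $G$ tends to zero there by the Riemann–Lebesgue lemma. This contradicts (18).

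If $p=0$, then (18) shows that $f_0$ is uniform. If $p>0$, rescale so that $p=\pi^2$. The integral in Example 2 then shows that $f_0$ is, up to translation, proportional to $1/(\cosh z+\cos\sqrt q)$. In both cases $f\propto e^{-dz}f_0$ belongs to $\mathcal R$, which is alternative 2. ∎
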